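\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep}
\setlist[itemize]{nosep}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\IPC}{\mathrm{IPC}}
\newcommand{\IEL}{\mathrm{IEL}}
\newcommand{\IELm}{\mathrm{IEL}^{-}}
\newcommand{\PLL}{\mathrm{PLL}}
\newcommand{\iSL}{\mathrm{iSL}}
\newcommand{\QL}{\mathsf{Q}L}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Linf}{\mathcal{L}_{\infty}}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\up}{{\uparrow}}
\newcommand{\mm}{\mathfrak{m}}

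\title{Pitts' Interpretation for Quantifiers over Lax Modalities and Its Failure for the Modalities of Intuitionistic Epistemic Logic $\IEL$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that Pitts' interpretation of propositional quantifiers in intuitionistic propositional logic extends to quantifiers over lax modalities (nuclei), and further to quantifiers over nuclei on nuclei at every finite order. The interpretation is computable and applies to all formulas whose free variables are propositional. No such interpretation exists for quantifiers over the modalities of intuitionistic epistemic logic $\IEL$ or of its variant $\IELm$. For the modalities of $\IELm+(\Box^{n+1}p\to\Box^np)$, where $n\geq1$, an interpretation exists exactly when $n=1$. More generally, for every extension of $\IELm$ by finitely many implications between positive formulas, an interpretation exists if and only if the logic is contained in none of three explicit logics, and this is decidable. The interpretation is constructed with finite automata in the sheaf topos of Ghilardi and Zawadowski.
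\end{abstract}

\section{Introduction}

Uniform interpolation concerns whether a symbol can be removed from a formula without losing information about the remaining symbols. Pitts~\cite{Pitts1992} proved that propositional variables can be removed in this way in intuitionistic propositional logic $\IPC$. He stated the result as an interpretation. Every formula $\varphi$ with quantifiers over propositions is assigned a propositional formula $\varphi^*$, so that propositional formulas are unchanged and entailments are preserved. For propositional $\varphi$, the formulas $(\exists p\,\varphi)^*$ and $(\forall p\,\varphi)^*$ are then its uniform interpolants. Semantic proofs were given by Ghilardi and Zawadowski~\cite{GZ1995,GZ2002} and by Visser~\cite{Visser1996}.

It is natural to ask how far beyond second order the interpretation reaches. An interpretation of all of higher-order logic, compatible with the connectives, would make every free Heyting algebra the algebra of truth values of an elementary topos. This has recently been refuted: Ye and Xu~\cite{YeXu2026} showed that the free algebra on two generators does not arise in this way, and the same holds for any larger number of generators~\cite[Theorem~8]{Pitts2026}. The limit of Pitts' theorem therefore lies somewhere between second-order propositional logic and full higher-order logic. The first new quantifiers in this range are those over operations on propositions, that is, over modalities.

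The present paper studies such quantifiers for the modalities of the intuitionistic epistemic logics $\IELm$ and $\IEL$ of Artemov and Protopopescu~\cite{AP2016} and of their extensions. An $\IELm$-modality is an inflationary operation that preserves conjunction. The idempotent ones are the modalities of propositional lax logic $\PLL$~\cite{FM1997,Goldblatt1981}, also known as nuclei or Lawvere--Tierney topologies. Quantification over them is the internal form of quantification over subtoposes; see~\cite{Nakata2026} for a recent use. Li~\cite{Li2026} proved that $\IELm$ and $\IEL$ lack uniform interpolation, so that Pitts' theorem fails when an epistemic modality is present as a parameter. Li asked which further axioms restore the property, and singled out the axioms $\Box^{n+1}p\to\Box^np$.

We ask the corresponding question when the modality is itself quantified. For a finitely axiomatised extension $L$ of $\IELm$, let $\QL$ be intuitionistic logic with quantifiers over propositions and over $L$-modalities. A \emph{Pitts interpretation} of $\QL$ translates the formulas without free modality variables into $\IPC$, with the same requirements as above. We obtain three results.

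First, $\QL$ has a computable Pitts interpretation whenever $L$ contains $\PLL$. Arbitrary alternations of the two kinds of quantifier are allowed. In fact, the nuclei form a frame, called the assembly~\cite{Johnstone1982}, and one can go on to consider nuclei on this frame, and so forth. The interpretation covers quantifiers over every finite level of this tower, and it preserves all entailments provable in higher-order intuitionistic logic. Thus Pitts' theorem holds for a fragment of unbounded order. We know of no earlier extension of the theorem to quantifiers over nuclei.

Second, there is no Pitts interpretation when $L$ is $\IELm$, $\IEL$, or $\IELm+(\Box^{n+1}p\to\Box^np)$ with $n\geq2$. A formula with one modality quantifier witnesses the failure. The same formula works for strong L\"ob logic $\iSL$, although $\iSL$ has uniform interpolation~\cite{FereeEtAl2024}. So the property studied here differs from uniform interpolation for $L$ itself, about which we make no new claim.

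Third, we settle the question for every $L$ axiomatised over $\IELm$ by finitely many implications between positive formulas, that is, formulas built from variables, $\bot$ and $\top$ by $\land$, $\lor$ and $\Box$. For such $L$, a Pitts interpretation exists exactly when $L$ is contained in none of three explicit logics. This criterion is decidable.

The positive proof takes place in the topos of sheaves on finite rooted posets introduced by Ghilardi and Zawadowski and studied further by Ye~\cite{Ye2026}, who classified its subtoposes. It has two main steps. We first show that an internal nucleus over a poset, at any level of the tower, amounts to a labelling of the poset by a fixed finite alphabet. We then prove a \emph{finite type theorem}: every formula is evaluated by a finite automaton which reads these labels from the top of the poset downwards. Quantifiers are handled by a subset construction. The use of automata for such quantifiers goes back to D'Agostino and Hollenberg~\cite{DH2000}.

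The negative proof follows the plan of the results on toposes cited above, namely to describe an unbounded iteration by an impredicative formula. We iterate along a variant of the Rieger--Nishimura ladder~\cite{Nishimura1960} and detect the parity of its height. The difficulty is that the usual description quantifies over arbitrary predicates of propositions, which $\QL$ does not provide. We show how to store the required finite predicate in a single modality satisfying $\Box^3p\to\Box^2p$.

Section~2 fixes the logics and the semantics. Section~3 proves the finite type theorem and eliminates the quantifiers over nuclei. Section~4 constructs the counterexample. Section~5 derives the existence, failure and classification theorems, and Section~6 lists some remaining questions.

\section{Preliminaries}

We recall the logics under consideration, define their quantified versions, and describe the topos in which quantifiers will be eliminated.

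\emph{Propositional formulas} are built from variables and $\bot$ by $\land,\lor,\to$, with the usual abbreviations $\neg,\top,\leftrightarrow$. For a poset $M$, we write $\Up(M)$ for its Heyting algebra of upsets and $\up x$ for the \emph{cone} $\{y:y\geq x\}$. A poset is \emph{rooted} if it has a least element. A \emph{p-morphism} is a map $f$ such that $f(\up x)=\up f(x)$ for all $x$. Recall that $\IPC$ is complete for finite rooted posets and that p-morphisms of models preserve and reflect the truth of propositional formulas.

\subsection{Epistemic and Lax Modalities}

The logic $\IELm$ extends $\IPC$, in the language with $\Box$, by the axioms
\[
\Box(p\to q)\to(\Box p\to\Box q),\qquad p\to\Box p.
\]
Its theorems are obtained from substitution instances of the axioms by modus ponens. Throughout the paper, a \emph{logic} is an extension of $\IELm$ by a finite list of axioms. The main examples are
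\[
\begin{aligned}
\IEL&=\IELm+(\Box p\to\neg\neg p)=\IELm+(\Box\bot\to\bot),\\
\PLL&=\IELm+(\Box\Box p\to\Box p),\\
\iSL&=\IELm+((\Box p\to p)\to p).
\end{aligned}
\]
For the two presentations of $\IEL$, see~\cite[Section~2.2]{Li2026}. Our classification uses the following three logics:
\[
\begin{aligned}
E_1&=\IELm+\Box\Box\bot,\\
E_2&=\IEL+(\neg\neg p\to\Box\Box p),\\
E_3&=\IELm+(\Box\Box\bot\to\Box\bot)+\Box(\Box\bot\lor p\lor\neg p).
\end{aligned}
\]

A \emph{prenucleus} on a meet-semilattice with top is an inflationary map preserving binary meets. A \emph{nucleus} is an idempotent prenucleus. Under pointwise meets, the nuclei again form a meet-semilattice with top. On a Heyting algebra, the prenuclei are the operations validating $\IELm$, and the nuclei are those validating $\PLL$.

Let $\Box$ be a prenucleus on $\Up(M)$, where $M$ is finite. Let $R[x]$ be the least upset $U$ with $x\in\Box U$, and write $xRy$ for $y\in R[x]$. Then $R[x]\subseteq\up x$ and $\Box U=\{x:R[x]\subseteq U\}$. The map $\Box$ is a nucleus exactly when $R[R[x]]=R[x]$ for all $x$. In that case any pair $xRy$ is joined by arbitrarily long $R$-paths, and hence by a path through an $R$-reflexive point. This gives the well-known description of the nuclei on $\Up(M)$ (cf.~\cite{BG2007}): they are the maps
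\begin{equation}\label{eq:jS}
j_S(U)=\{x:\up x\cap S\subseteq U\},\qquad S\subseteq M,
\end{equation}
and $S$ is determined by $j_S$ as its set of $R$-reflexive points.

\subsection{Pitts Interpretations}

The language of $\QL$ has propositional variables $p$ and modality variables $X$:
\[
\varphi::=p\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid X\varphi\mid\forall p\,\varphi\mid\exists p\,\varphi\mid\forall X\varphi\mid\exists X\varphi.
\]
Let $\Mod_L(X)$ be the conjunction of the universal closures of the axioms that $L$ adds to $\IPC$, with $X$ in place of $\Box$. If $\Phi(p)$ is a formula with a distinguished variable $p$, then $\varphi[\Phi/X]$ denotes the result of substituting the operation $\Phi$ for $X$, avoiding capture. We write $\Mod_L(\Phi)$ for $\Mod_L(X)[\Phi/X]$.

The calculus $\QL$ consists of natural deduction for second-order intuitionistic propositional logic, the rules
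\[
\frac{\Gamma,\Mod_L(X)\vdash\varphi}{\Gamma\vdash\forall X\varphi}\quad(X\text{ not free in }\Gamma),
\qquad
\frac{\Gamma\vdash\forall X\varphi\qquad\Gamma\vdash\Mod_L(\Phi)}{\Gamma\vdash\varphi[\Phi/X]},
\]
and the dual rules for $\exists X$. It is sound for higher-order intuitionistic logic, and hence for every topos, when the modality quantifiers range over $\{X\in\Omega^\Omega:\Mod_L(X)\}$.

\begin{definition}[Pitts interpretation]\label{def:pitts}
A \textbf{Pitts interpretation} of $\QL$ assigns a propositional formula $\varphi^*$ to every formula $\varphi$ without free modality variables, in such a way that:
\begin{enumerate}
\item every variable of $\varphi^*$ is free in $\varphi$;
\item if $\varphi$ is propositional, then $\vdash_{\IPC}\varphi\leftrightarrow\varphi^*$;
\item if $\varphi\vdash_{\QL}\psi$, then $\vdash_{\IPC}\varphi^*\to\psi^*$.
\end{enumerate}
\end{definition}

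Our negative results use only conditions (2) and (3). Our positive results give (3) for all entailments of higher-order intuitionistic logic. Neither would therefore change if $\QL$ were replaced by a stronger calculus that is sound for higher-order logic.

\subsection{Sheaves on Finite Posets}

Consider the category of finite rooted posets and p-morphisms, where a sieve covers if it contains a surjection. Let $\KK$ be the topos of sheaves on this site. Its subobject classifier is given by $\Omega(N)=\Up(N)$, with restriction by inverse image; see~\cite[Chapter~4]{GZ2002} or~\cite[Section~3.1 and Lemma~3.6]{Ye2026}. From now on, $M$ and $N$ denote finite rooted posets, and maps between them are p-morphisms. Every such map is a surjection onto a cone followed by an inclusion. We write $f^*$ for restriction along $f$.

Put $\Omega_0=\Omega$, and let $\Omega_{k+1}$ be the object of nuclei on $\Omega_k$. By the usual description of exponentials, a section of $\Omega_{k+1}$ over $N$ is a family of nuclei $j_f$ on $\Omega_k(M)$, one for each $f\colon M\to N$, such that
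\begin{equation}\label{eq:natural}
g^*\circ j_f=j_{fg}\circ g^*\qquad\text{for all }g\colon M'\to M.
\end{equation}
Restriction is given by $(f^*j)_g=j_{fg}$, and application by $j(s)=j_{\mathrm{id}}(s)$. Sections of $\Omega^\Omega$ have the same description, with arbitrary maps in place of nuclei.

\begin{definition}[The language of the tower]
The language $\Linf$ has variables of each sort $k\geq0$, ranging over $\Omega_k$. If $s$ is a term of sort $k+1$ and $s'$ is a term of sort $k$, then $s(s')$ is a term of sort $k$. Formulas are the terms of sort $0$. They include $\bot$ and are closed under $\land,\lor,\to$ and under the quantifiers $\forall,\exists$ of every sort.
\end{definition}

Order and equality at every sort are definable in $\Linf$, since they are pointwise. The language is a fragment of higher-order logic and can be interpreted in any elementary topos.

A \emph{context} $A$ is a finite product of objects $\Omega_k$, one for each variable under consideration. An \emph{$A$-model} is a pair $\mm=(N,s)$ with $s\in A(N)$. We write $\mm|v$ for its restriction to $\up v$. The Kripke--Joyal semantics~\cite[Section~VI.7]{MM1992} takes the following form on this site.
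\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Forcing is preserved by restriction. If $f\colon M\to N$ is surjective, then $(M,f^*s)$ and $(N,s)$ force the same formulas.
\item The connectives have their Kripke clauses over the models $\mm|v$. The value of a formula $\varphi$ in $\Omega(N)$ is $\{v:\mm|v\Vdash\varphi\}$.
\item $(N,s)\Vdash\exists x\,\varphi$, for $x$ of sort $k$, if and only if $(M,f^*s,b)\Vdash\varphi$ for some surjection $f\colon M\to N$ and some $b\in\Omega_k(M)$. We call any such triple an \emph{expansion} of $(N,s)$.
\item $\mm\Vdash\forall x\,\varphi$ if and only if, for every $v$, every expansion of $\mm|v$ forces $\varphi$.
\end{enumerate}
A formula is \emph{valid in $\KK$} if all models force it. In particular, a propositional formula is valid in $\KK$ exactly when it is a theorem of $\IPC$.

\section{Finite Types}

We show that every formula of $\Linf$ is evaluated by a finite automaton. When the free variables are propositional, the automaton will be converted into a propositional formula.

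\subsection{Nuclei as Labellings}

Given $f\colon M\to N$, call $x\in M$ \emph{$f$-maximal} if there is no $y>x$ with $f(y)=f(x)$. Since p-morphisms lift successors, a point $x$ is $fg$-maximal if and only if $x$ is $g$-maximal and $g(x)$ is $f$-maximal. The following therefore defines a presheaf.

\begin{definition}[Labellings]
Let $C$ be a finite set and let $e\colon C\to C$ be idempotent. The presheaf $[C,e]$ assigns to $N$ the set $C^N$, with
\[
(f^*s)(x)=
\begin{cases}
s(f(x)),&\text{if $x$ is $f$-maximal},\\
e(s(f(x))),&\text{otherwise}.
\end{cases}
\]
\end{definition}

Restriction to a cone is ordinary restriction of functions. The sheaf $\Omega_0$ consists of the monotone labellings in $[\{0,1\},\mathrm{id}]$.

\begin{lemma}\label{lem:labels}
For every $k\geq1$, one can compute a finite meet-semilattice with top $C_k$ and an idempotent map $e_k$ such that $\Omega_k\cong[C_k,e_k]$, with meets computed pointwise. Under these isomorphisms:
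\begin{enumerate}
\item $C_1=\{(0,0),(1,0),(1,1)\}$, and $s\in C_1^N$ acts on $\Up(N)$ as $j_S$, where $S$ is the set of points whose label has first coordinate $1$;
\item for $k\geq1$, application $\Omega_{k+1}\times\Omega_k\to\Omega_k$ is computed pointwise by a computable function $C_{k+1}\times C_k\to C_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe $\Omega_{k+1}$ by induction on $k\geq0$.

\smallskip\noindent
\textbf{Step 1: nuclei over a single poset.}
We find a finite set $D$ and a relation $\lhd$ on $D$ with the following properties. Nuclei on $\Omega_k(M)$ correspond bijectively to functions $\kappa\colon M\to D$, and their meets are computed pointwise. Moreover, given $g\colon M'\to M$, the nuclei corresponding to $\kappa\colon M\to D$ and $\kappa'\colon M'\to D$ commute with $g^*$ if and only if, for all $x\in M'$,
\begin{equation}\label{eq:local}
\kappa'(x)=\kappa(g(x))\ \text{ if $x$ is $g$-maximal},
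\qquad
\kappa'(x)\lhd\kappa(g(x))\ \text{ otherwise}.
\end{equation}

\emph{Case $k=0$.}
Take $D=\{0,1\}$, let $\lhd$ be $\leq$, and represent the nucleus $j_S$ of~\eqref{eq:jS} by the characteristic function of $S$. Meets of nuclei correspond to unions of sets. The equation $g^*j_S=j_{S'}g^*$ says that, for every $x\in M'$, the sets
\[
g(\up x\cap S')\qquad\text{and}\qquad\up g(x)\cap S
\]
generate the same upset.

Suppose this holds. If $x\in S'$, then $g(x)$ belongs to that upset, so $g(x)\in S$. If $x$ is $g$-maximal and $g(x)\in S$, then some $y\in\up x\cap S'$ satisfies $g(y)\leq g(x)$, so $y=x$ and $x\in S'$. This is~\eqref{eq:local}. Conversely,~\eqref{eq:local} makes the two sets equal, because every point of $\up g(x)$ is the image of a $g$-maximal point of $\up x$.

\emph{Case $k\geq1$.}
Let $D$ be the set of nuclei on $C_k$. Every $s\in C_k^M$ is the meet of the functions $s^x$ which agree with $s$ at $x$ and are top elsewhere. A nucleus sends $s^x$ to a function which is again top outside $x$. Hence a nucleus on $C_k^M$ acts on each coordinate separately, by an element of $D$. Comparing coordinates gives~\eqref{eq:local}, where $d'\lhd d$ means $d'\circ e_k=e_k\circ d$.

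\smallskip\noindent
\textbf{Step 2: natural families.}
Define
\[
C_{k+1}=\{(d_0,d_1)\in D^2:d_1\lhd d_0\text{ and }d_1\lhd d_1\},
\qquad
e_{k+1}(d_0,d_1)=(d_1,d_1).
\]
Given $s\in C_{k+1}^N$ and $f\colon M\to N$, let $\kappa_f$ be the first coordinate of $f^*s$. Then $\kappa_f$ and $\kappa_{fg}$ satisfy~\eqref{eq:local}. Thus $s\mapsto(\kappa_f)_f$ is a natural map $[C_{k+1},e_{k+1}]\to\Omega_{k+1}$.

To invert it, let $(\kappa_f)_f$ be any section of $\Omega_{k+1}$ over $N$. For $w\in N$, let $N_w$ be $\up w$ with a new root $*$ added, and let $\pi_w\colon N_w\to N$ extend the inclusion by $\pi_w(*)=w$. Put
\[
d_0(w)=\kappa_{\mathrm{id}}(w),\qquad d_1(w)=\kappa_{\pi_w}(*).
\]
Let $f\colon M\to N$ and $f(x)=w$. If $x$ is $f$-maximal, then~\eqref{eq:local} gives $\kappa_f(x)=d_0(w)$. Otherwise, define $g\colon\up x\to N_w$ by $g(x)=*$ and $g(y)=f(y)$ for $y>x$. This is a p-morphism, since some $y>x$ is sent to $w$. We have $\pi_wg=f\iota$, where $\iota$ is the inclusion of $\up x$ in $M$. As $x$ is both $g$-maximal and $\iota$-maximal,
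\[
\kappa_f(x)=\kappa_{f\iota}(x)=\kappa_{\pi_w}(*)=d_1(w).
\]
Condition~\eqref{eq:local} for $\pi_w$ gives $d_1(w)\lhd d_0(w)$. Adding a further root to $N_w$ and sending it to $*$ gives $d_1(w)\lhd d_1(w)$. So $(d_0,d_1)$ belongs to $C_{k+1}^N$, and it is the unique labelling that induces the given family.

By Step~1, meets of families are computed coordinatewise on the labels. Assertions (1) and (2) follow because $\kappa_{\mathrm{id}}$ is the first coordinate of the labelling.
\end{proof}

For every context $A$, we may now regard $A(N)$ as a set of labellings in some $[C_A,e_A]$. The only constraint on these labellings is that the coordinates of sort $0$ are monotone. We write $\ell(\mm)$ for the label of the root of a model $\mm$.

\subsection{Finite Type Theorem}

\begin{definition}[Type function]
A \textbf{type function} on a context $A$ is a map $\tau$ from $A$-models to a finite set $T$, together with a transition function $\delta\colon C_A\times\mathcal P(T)\to T$, such that:
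\begin{enumerate}[label=\textup{(T\arabic*)},leftmargin=3em]
\item $\tau(M,f^*s)=\tau(N,s)$ for every surjection $f\colon M\to N$;
\item $\tau(\mm)=\delta\bigl(\ell(\mm),\{\tau(\mm|v):v\text{ is not the root}\}\bigr)$.
\end{enumerate}
It \textbf{determines} a formula $\varphi$ if there is $F\subseteq T$ such that $\mm\Vdash\varphi$ if and only if $\tau(\mm)\in F$.
\end{definition}

When the model is understood, we write $\tau(v)$ for $\tau(\mm|v)$. By (T1), restriction along any map $f$ gives a point $x$ the type of $f(x)$. A product of type functions is a type function. So is
\[
\hat\tau(\mm)=\bigl(\tau(\mm),\{\tau(v):v\in N\}\bigr).
\]
Indeed, for a label $c$ and a set $W\subseteq T\times\mathcal P(T)$, let $B$ be the union of the second components of the members of $W$, and put
\[
\hat\delta(c,W)=\bigl(\delta(c,B),\,B\cup\{\delta(c,B)\}\bigr).
\]
Whenever the set of non-root points of $\mm$ is $\up x_1\cup\dots\cup\up x_r$, where $r\geq0$, we have
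\begin{equation}\label{eq:glue}
\hat\tau(\mm)=\hat\delta\bigl(\ell(\mm),\{\hat\tau(x_1),\dots,\hat\tau(x_r)\}\bigr).
\end{equation}

\begin{lemma}[Projection]\label{lem:projection}
Let $\tau$ be a type function on $A\times\Omega_k$. If $k=0$, assume that $\tau$ determines the last variable. Then
\[
\sigma(\mm)=\{\hat\tau(\mm'):\mm'\text{ is an expansion of }\mm\}
\]
is a type function on $A$, and its transition function can be computed.
\end{lemma}

\begin{proof}
\emph{Condition \textup{(T1)}.}
Let $g\colon N'\to N$ be surjective. Every expansion of $(N',g^*s)$ is an expansion of $(N,s)$. Conversely, let $(M,f^*s,b)$ be an expansion of $(N,s)$. The set $\{(x,y)\in M\times N':f(x)=g(y)\}$ is rooted in the product order, and both projections are surjective p-morphisms. Restricting $(M,f^*s,b)$ along the first projection gives an expansion of $(N',g^*s)$ with the same value of $\hat\tau$.

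\smallskip
\emph{Condition \textup{(T2)}.}
Let $\mm=(N,s)$, $c=\ell(\mm)$ and $\mathcal S=\{\sigma(v):v\text{ is not the root}\}$. Let $d$ range over the labels of sort $k$. If $k\geq1$, call every $d$ \emph{admissible} for every set $W$. If $k=0$, then $d=0$ is always admissible, while $d=1$ is admissible for $W$ when all members of $W$ record that the last variable is true. Let $V$ be the least set satisfying the following conditions, for all $W$ and all $d$ admissible for $W$:
\begin{enumerate}[label=(\roman*)]
\item if $W\subseteq\bigcup\mathcal S$ and $W$ meets every member of $\mathcal S$, then $\hat\delta((c,d),W)\in V$;
\item if $W\subseteq V\cup\bigcup\mathcal S$ and $W$ meets $V$, then $\hat\delta((e_A(c),d),W)\in V$.
\end{enumerate}
The set $V$ is computable from $c$ and $\mathcal S$, so it suffices to prove $\sigma(\mm)=V$.

For $V\subseteq\sigma(\mm)$, we check that $\sigma(\mm)$ satisfies both conditions. Given $W$ as in (i), choose for each non-root $v$ an expansion of $\mm|v$ with value in $W$. Also choose, for each member of $W$, an expansion of some proper cone with that value. Take the disjoint union of these models and add a new root. Send this root to the root of $N$, and give it the last label $d$. We obtain a surjective p-morphism $f$ onto $N$ and, by admissibility, an expansion of $\mm$. The chosen models keep their labels, since they are upsets. The new root is $f$-maximal, so its label is $(c,d)$. By~\eqref{eq:glue}, the expansion has value $\hat\delta((c,d),W)$.

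For (ii), choose for each member of $W$ an expansion with that value, taking an expansion of $\mm$ itself whenever possible and of a proper cone otherwise. Add a root as before. At least one of the chosen models maps onto $N$. Hence we again get a surjective p-morphism $f$, and now the new root is not $f$-maximal. Its label is $(e_A(c),d)$, and~\eqref{eq:glue} applies.

For $\sigma(\mm)\subseteq V$, we use induction on the size of an expansion $(M,f^*s,b)$. Let $W$ be the set of values $\hat\tau(x)$ of its non-root points. The last label of the root is admissible for $W$. Consider a non-root point $x$. If $f(x)$ is not the root of $N$, then $\hat\tau(x)\in\sigma(f(x))$. If it is, then $\hat\tau(x)\in V$ by the inductive hypothesis. When the root of $M$ is $f$-maximal, there are no points of the second kind, and $W$ meets every member of $\mathcal S$ because $f$ is surjective. So (i) applies. Otherwise there is a point of the second kind, and (ii) applies. In both cases,~\eqref{eq:glue} shows that the value of the expansion lies in $V$.
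\end{proof}

\begin{theorem}[Finite types]\label{thm:types}
For every formula $\varphi$ of $\Linf$ and every context $A$ containing its free variables, one can compute a type function on $A$ that determines $\varphi$, together with the corresponding set $F$.
\end{theorem}

\begin{proof}
We use induction on $\varphi$.

\smallskip\noindent
\textbf{Case 1: $\varphi$ is a variable or $\bot$.}
The truth value at the root is a type function.

\smallskip\noindent
\textbf{Case 2: $\varphi$ is $\alpha\land\beta$, $\alpha\lor\beta$ or $\alpha\to\beta$.}
Let $\tau$ be the product of type functions for $\alpha$ and $\beta$. By (F2), $\hat\tau$ determines $\varphi$.

\smallskip\noindent
\textbf{Case 3: $\varphi$ is $s(\alpha)$, where $s$ has sort $1$.}
The term $s$ is built by application from variables of positive sort. By Lemma~\ref{lem:labels}(2), its label at a point is a function of the label of the model at that point. By Lemma~\ref{lem:labels}(1), $\mm\Vdash s(\alpha)$ holds exactly when both of the following hold:
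\begin{itemize}
\item every proper cone forces $s(\alpha)$;
\item if the label of $s$ at the root has first coordinate $1$, then $\mm\Vdash\alpha$.
\end{itemize}
Let $\tau$ determine $\alpha$. The pair consisting of $\tau$ and the truth value of $s(\alpha)$ then satisfies (T2), and it satisfies (T1) by (F1).

\smallskip\noindent
\textbf{Case 4: $\varphi$ is $\exists x\,\alpha$ or $\forall x\,\alpha$.}
Let $\tau$ determine $\alpha$. If $x$ has sort $0$, we may assume by Case~1 that it also determines $x$. Let $\sigma$ be given by Lemma~\ref{lem:projection}. Then $\sigma$ determines $\exists x\,\alpha$ by (F3), and $\hat\sigma$ determines $\forall x\,\alpha$ by (F4).
\end{proof}

\subsection{Elimination of the Quantifiers}

Condition (T2) refers to strict successors, which propositional formulas cannot single out. The next proof uses (T1) to remove this reference.

\begin{theorem}\label{thm:elimination}
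Let $\varphi$ be a formula of $\Linf$ whose free variables all have sort $0$. One can compute a propositional formula $\varphi^*$ in these variables such that $\varphi\leftrightarrow\varphi^*$ is valid in $\KK$.
\end{theorem}

\begin{proof}
The models for the context of $\varphi$ are ordinary finite rooted Kripke models, and the label $\ell(v)$ is the set of variables true at $v$. Call a property of points \emph{definable} if, uniformly in all models, it is a Boolean combination of statements $v\Vdash\alpha$, with $\alpha$ propositional in the given variables. Such a property $P$ is a conjunction of clauses ``if $v\Vdash\alpha_i$, then $v\Vdash\beta_i$''. Hence
\begin{equation}\label{eq:box}
\text{all $w\geq v$ have $P$}\quad\Longleftrightarrow\quad v\Vdash\bigwedge_i(\alpha_i\to\beta_i).
\end{equation}
So definable properties are closed under universal and existential quantification over $\up v$. Since forcing is persistent,~\eqref{eq:box} also shows that it suffices to prove that $v\Vdash\varphi$ is definable.

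Let $\tau$ determine $\varphi$. Placing a copy of $v$ below $\up v$ and applying (T1) and (T2), we get
\begin{equation}\label{eq:stutter}
\tau(v)=\delta\bigl(\ell(v),\{\tau(w):w\geq v\}\bigr).
\end{equation}
This holds for every type function on the present context. Put
\[
\nu(v)=\bigl(\ell(v),\{\tau(w):w\geq v\}\bigr).
\]
By~\eqref{eq:stutter}, $\nu$ carries the same information as $(\ell,\hat\tau)$. It is therefore a type function that determines $\varphi$. Let $\delta'$ be its transition function. Order the pairs by letting $(c,B)\preceq(c',B')$ when $c\subseteq c'$ and $B\supseteq B'$. This is a finite partial order, and $v\leq w$ implies $\nu(v)\preceq\nu(w)$.

We prove by downward induction on $t$ that $\nu(v)=t$ is definable. Call $w$ \emph{low} unless $\nu(w)\succ t$, and put
\[
B(w)=\{\nu(w'):w'\geq w\text{ and }\nu(w')\succ t\}.
\]
By the inductive hypothesis, being low is definable, and so is having given values of $\ell$ and $B$. We claim that $\nu(v)=t$ if and only if $v$ is low and every low $w\geq v$ satisfies:
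\begin{enumerate}[label=(\alph*)]
\item $\delta'(\ell(w),B(w)\cup\{t\})=t$;
\item $\delta'(\ell(w'),B(w'))=t$ for some low $w'\geq w$.
\end{enumerate}

Suppose $\nu(v)=t$. By monotonicity, every low $w\geq v$ has $\nu(w)=t$. Then (a) is~\eqref{eq:stutter} for $\nu$, and (b) follows from (T2) at a maximal low point above $w$.

Conversely, assume the condition. We show $\nu(w)=t$ for all low $w\geq v$ by downward induction on $w$. If no low point lies strictly above $w$, then $w'=w$ in (b), and (T2) gives $\nu(w)=t$. Otherwise the values of $\nu$ strictly above $w$ form the set $B(w)\cup\{t\}$, and (a) gives $\nu(w)=t$.

This proves the claim and completes the induction. Every step of the construction is effective.
\end{proof}

\begin{corollary}\label{cor:interpretation}
On the formulas of $\Linf$ whose free variables have sort $0$, the map $\varphi\mapsto\varphi^*$ has the following properties. Up to equivalence in $\IPC$, it fixes propositional formulas and commutes with the connectives and with substitution. If higher-order intuitionistic logic proves $\varphi\to\psi$, then $\vdash_{\IPC}\varphi^*\to\psi^*$. Moreover, validity of $\Linf$-formulas in $\KK$ is decidable.
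\end{corollary}

\begin{proof}
By Theorem~\ref{thm:elimination} and soundness, each of the required equivalences and implications is a propositional formula valid in $\KK$. It is therefore a theorem of $\IPC$. To decide whether a formula is valid, apply the map to its universal closure and test the result in $\IPC$.
\end{proof}

Although not every Heyting algebra is the algebra of all truth values of a topos, the following weaker representation is always available.

\begin{corollary}\label{cor:topos}
Every Heyting algebra $H$ embeds into the algebra of truth values of an elementary topos in such a way that the image is closed under all operations defined by $\Linf$-formulas with free variables of sort $0$.
\end{corollary}

\begin{proof}
Consider the pairs $(Y,\alpha)$, where $Y$ is a finite subset of $H$, viewed as a set of variables, and $\alpha$ is a propositional formula over $Y$ with value $1$ in $H$. They are directed by inclusion of the sets and reverse entailment of the formulas. The slices of $\KK$ over the objects $\{y\in\Omega^Y:\alpha(y)\}$ form a directed system of toposes and logical functors, by pullback along the projections. Its colimit is an elementary topos $\mathcal E$.

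Each $h\in H$ gives a truth value $[h]$ of $\mathcal E$, namely the corresponding coordinate. For propositional $\beta$, the statement $\beta([h_1],\dots,[h_n])$ holds in $\mathcal E$ exactly when $\alpha\to\beta$ is valid in $\KK$ for some pair $(Y,\alpha)$. This happens exactly when $\beta(h_1,\dots,h_n)=1$ in $H$. So $h\mapsto[h]$ is an embedding. The logical functor $\KK\to\mathcal E$ preserves the validity of each $\varphi\leftrightarrow\varphi^*$, which gives the closure property.
\end{proof}

\section{Inseparable Premises and Consequences}

In this section, $L$ is a logic contained in one of $E_1,E_2,E_3$, and $\vdash$ denotes derivability in $\QL$. We construct a formula $\theta$ such that no propositional formula lies between the propositional premises of $\theta$ and its propositional consequences.

Fix distinct variables $o,r_1,r_2,q_1,q_2,h$. We write $y=(y_1,y_2)$ for a pair of formulas and $y\leftrightarrow y'$ for the conjunction of the two equivalences. Put $q=(q_1,q_2)$ and
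\[
t(y)=\bigl(y_2\lor(y_2\to y_1),\ y_1\lor(y_1\to y_2)\bigr).
\]

\begin{definition}[Ladder models]
For $n\geq0$, the model $M_n$ has a greatest point $a$, two incomparable points $b_1,b_2$ below $a$, \emph{ladder points} $x_{i,k}$ $(0\leq i\leq n,\ k\in\{1,2\})$ below both $b_1$ and $b_2$, and a root $\rho$ below all of these. The ladder points are ordered by
\[
x_{i,k}<x_{j,l}\quad\Longleftrightarrow\quad j\leq i-2,\ \text{ or }\ j=i-1\text{ and }l=k.
\]
The truth sets of $o$, $r_k$, $q_k$ and $h$ are $\{a\}$, $\up b_k$, $\up x_{0,k}$ and $M_n\setminus\{\rho\}$, respectively. All other variables are false everywhere.
\end{definition}

\begin{lemma}\label{lem:ladder}
\leavevmode
\begin{enumerate}
\item For $i\leq n$, the truth set in $M_n$ of the $k$-th component of $t^i(q)$ is
\[
A_{i,k}=\{a,b_1,b_2\}\cup\{x_{j,l}:j<i,\ l\in\{1,2\}\}\cup\{x_{i,k}\}.
\]
In $M_n$, the pair $t^{n+1}(q)$ is equivalent to $(h,h)$, and $t^i(q)$ is equivalent to $(\top,\top)$ for $i\geq n+2$.
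\item For each propositional formula $\chi$, the truth value of $\chi$ at the root of $M_n$ is the same for all sufficiently large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The case $i=0$ is the definition. The implication from $A_{i,2}$ to $A_{i,1}$ holds at the points $x$ with $x\not\leq x_{i,2}$. These are the points of $A_{i,1}$ and, if $i<n$, the point $x_{i+1,1}$. Adding $A_{i,2}$ gives $A_{i+1,1}$ if $i<n$, and gives $M_n\setminus\{\rho\}$ if $i=n$. The other component is symmetric. Finally, $t$ sends any pair with equivalent components to $(\top,\top)$.

(2) Each $M_n\setminus\{\rho\}$ is an upset of $M_{n+1}$, so truth at a non-root point does not depend on $n$. We use induction on $\chi$, where only the case $\chi=\alpha\to\beta$ needs an argument. If $\chi$ fails at some non-root point, then it fails at the root for all large $n$. Otherwise its value at the root is the classical implication between the values of $\alpha$ and $\beta$ there.
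\end{proof}

The formula $\theta$ is meant to say that iterating $t^2$ from $q$ reaches a pair whose first component is $h$. Define
\[
\begin{aligned}
d_k(c)&=r_1\lor r_2\lor(c\land r_k\to o),\qquad d(c)=(d_1(c),d_2(c)),\\
\mathrm{Least}(u,c)&=X(o\lor c)\land\forall p\,\bigl(X(o\lor p)\to u\lor(c\to o\lor p)\bigr),\\
G(y)&=\forall u\,\forall c\,\bigl((h\to u)\land\mathrm{Least}(u,c)\land(d(c)\leftrightarrow y)\to u\bigr),
\end{aligned}
\]
and
\[
\theta=\forall X\Bigl(\forall y\,\bigl((y_1\leftrightarrow h)\to G(y)\bigr)\land\forall y\,\bigl(G(t^2(y))\to G(y)\bigr)\to G(q)\Bigr).
\]
Informally, $\mathrm{Least}(u,c)$ says that, at the points where $u$ fails, $c$ is the least proposition verified by $X$, up to $o$. The formula $G(y)$ says that no such $c$ at a point outside $h$ is a code for $y$. Write $y^i=t^{2i}(q)$.

\begin{lemma}\label{lem:odd}
If $n$ is odd, there is a propositional formula $\alpha$ such that $\alpha\vdash\theta$ and $\alpha$ is true at the root of $M_n$.
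\end{lemma}

\begin{proof}
Let $i=(n+1)/2$ and $\alpha=(y^i_1\leftrightarrow h)$. By Lemma~\ref{lem:ladder}, $\alpha$ holds at the root. From $\alpha$, the first hypothesis in $\theta$ gives $G(y^i)$. Applying the second hypothesis $i$ times gives $G(q)$.
\end{proof}

For even $n$, we instantiate $X$ by a modality that stores the whole sequence $y^0,y^1,\ldots$.

\begin{lemma}\label{lem:even}
Let $n$ be even and let $V$ be a finite set of variables. There are a propositional formula $\beta$ with $\theta\vdash\beta$, and a finite rooted model $M'$ whose root refutes $\beta$, such that $M'$ has a p-morphism onto $M_n$ respecting the values of all variables in $V$.
\end{lemma}

\begin{proof}
We may assume that $V$ contains the six fixed variables. Put $m=n/2+1$.

\smallskip\noindent
\textbf{Step 1: the model.}
Obtain $M'$ from $M_n$ as follows.
\begin{itemize}
\item Replace $\rho$ by a chain $\rho_0<\dots<\rho_m$ lying below all other points.
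\item For each ladder point $x$ and $k\in\{1,2\}$, add a point $b_{x,k}$. Its only strict successor is $a$, and its strict predecessors are the points $x'\leq x$.
\item Add a maximal point $a'$ whose strict predecessors are the points $\rho_i$.
\end{itemize}
The map sending $\rho_i$ to $\rho$, $b_{x,k}$ to $b_k$ and $a'$ to $a$, and fixing the other points, is a p-morphism onto $M_n$. Pull back the valuation of $V$ along it. Choose variables $h_i,c_i$ $(0\leq i\leq m)$ and $z$ outside $V$, with the following truth sets:
\[
h_i:\ M'\setminus\{\rho_0,\dots,\rho_i\},
\qquad
c_i:\ \{a\}\cup\{b_{x,k}:x\nVdash y^i_k\},
\qquad
z:\ \{a'\}.
\]
Put $h_{-1}=c_{-1}=\top$. Let $\gamma$ be the conjunction of the following formulas, for $0\leq i\leq m$:
\begin{gather}
h_m\leftrightarrow h,\qquad h_i\to h_{i-1},\qquad(h_{i-1}\to h_i)\to h_i,\label{eq:g1}\\
c_i\to c_{i-1},\qquad d(c_i)\leftrightarrow y^i,\label{eq:g2}\\
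(y^i_1\leftrightarrow h)\to h,\qquad y^{m+1}\leftrightarrow y^m,\label{eq:g3}\\
\neg\neg o,\qquad c_i\to\neg z,\qquad\neg z\to h.\label{eq:g4}
\end{gather}

We check that $\gamma$ holds throughout $M'$. For~\eqref{eq:g1}, note that every point refuting $h_i$ lies below or equals $\rho_i$, where $h_{i-1}$ is true. The formulas~\eqref{eq:g3} follow from Lemma~\ref{lem:ladder}(1), since $2i\neq n+1$. The formulas~\eqref{eq:g4} are immediate. The sets $c_i$ decrease because the truth sets of the $y^i_k$ increase.

It remains to check $d_k(c_i)\leftrightarrow y^i_k$. Both sides hold at the points mapped to $a$, $b_1$ or $b_2$. Any other point forces $d_k(c_i)$ exactly when all ladder points in its cone force $y^i_k$. For a ladder point, this means that it forces $y^i_k$. For a point $\rho_j$, it means that $i=m$, which again means that it forces $y^i_k$.

Thus $\beta=(\gamma\to h_0)$ fails at the root $\rho_0$. To prove $\theta\vdash\beta$, we argue in $\QL$ under the assumption $\gamma$.

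\smallskip\noindent
\textbf{Step 2: the modality.}
Fix $E\in\{E_1,E_2,E_3\}$ containing $L$. Let $\zeta$ be $\bot$, $\top$ or $z$, according as $E$ is $E_1$, $E_2$ or $E_3$, and put
\[
\Phi(p)=(\zeta\to\neg\neg p)\land\bigwedge_{i=0}^m\bigl(h_i\lor(c_i\to p)\bigr).
\]
Each conjunct is inflationary and preserves conjunction, so $\Phi$ satisfies the axioms of $\IELm$. By~\eqref{eq:g1} and~\eqref{eq:g4}, each $c_i$ implies $\neg z$, and $\neg z$ implies every $h_j$. We check the remaining axioms of $E$.

\emph{Case $E_1$.} Each $c_i$ implies $\Phi(\bot)$, so $\Phi(\Phi(\bot))$ holds.

\emph{Case $E_2$.} Clearly $\Phi(p)\to\neg\neg p$. Assume $\neg\neg p$. Then $\neg\neg\Phi(p)$ holds, and each $c_i$ implies $\Phi(p)$. Hence $\Phi(\Phi(p))$.

\emph{Case $E_3$.} Here $\Phi(\bot)$ is equivalent to $\neg z$. The first conjunct of $\Phi(\neg z)$ implies $\neg z$, so $\Phi(\Phi(\bot))\to\Phi(\bot)$. The formula $\Phi(\neg z\lor p\lor\neg p)$ follows from $\neg\neg(p\lor\neg p)$ and the implications $c_i\to\neg z$.

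Since the axioms of $L$ are theorems of $E$, we obtain $\Mod_L(\Phi)$. From now on, $\mathrm{Least}$ and $G$ are read with $\Phi$ in place of $X$. They are then second-order propositional formulas, so they respect equivalence of their arguments. By $\neg\neg o$,
\begin{equation}\label{eq:phi}
\Phi(o\lor p)\ \leftrightarrow\ \bigwedge_{j=0}^m\bigl(h_j\lor(c_j\to o\lor p)\bigr).
\end{equation}
Since $h_{i-1}\to h_j$ for $j<i$, and $c_j\to c_i$ for $j\geq i$, it follows that
\begin{equation}\label{eq:verified}
h_{i-1}\to\Phi(o\lor c_i)\qquad(0\leq i\leq m).
\end{equation}

\smallskip\noindent
\textbf{Step 3: the stored predicate.}
We prove
\begin{equation}\label{eq:G}
G(y)\ \leftrightarrow\ \bigwedge_{i=0}^m\bigl((y\leftrightarrow y^i)\to h_i\bigr).
\end{equation}

Assume $G(y)$ and $y\leftrightarrow y^i$. Instantiate $u$ by $h_i$ and $c$ by $c_i$. We have $h\to h_i$ and $d(c_i)\leftrightarrow y$. The second conjunct of $\mathrm{Least}(h_i,c_i)$ holds by~\eqref{eq:phi}, and the first follows from $h_{i-1}$ by~\eqref{eq:verified}. Hence $h_{i-1}\to h_i$, and~\eqref{eq:g1} gives $h_i$.

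Conversely, assume the right-hand side of~\eqref{eq:G}, together with $h\to u$, $\mathrm{Least}(u,c)$ and $d(c)\leftrightarrow y$. We derive $h_i\to u$ for $i=m,m-1,\dots,-1$. The case $i=m$ follows from $h_m\leftrightarrow h$. Suppose we have $h_i\to u$, where $i\geq0$, and assume $h_{i-1}$. The first conjunct of $\mathrm{Least}(u,c)$ with~\eqref{eq:phi}, and the second with~\eqref{eq:verified}, give
\[
h_i\lor(c_i\to o\lor c)\qquad\text{and}\qquad u\lor(c\to o\lor c_i).
\]
Hence $u$ holds or $o\lor c\leftrightarrow o\lor c_i$ holds. In the second case $d(c)\leftrightarrow d(c_i)$, so $y\leftrightarrow y^i$, so $h_i$, and again $u$. This proves $h_{i-1}\to u$. The final instance $h_{-1}\to u$ is $u$, as required.

\smallskip\noindent
\textbf{Step 4: the hypotheses of $\theta$.}
If $y_1\leftrightarrow h$ and $y\leftrightarrow y^i$, then~\eqref{eq:g3} gives $h$ and hence $h_i$. By~\eqref{eq:G}, the first hypothesis holds.

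Next, assume $G(t^2(y))$ and $y\leftrightarrow y^i$. Let $i'=\min(i+1,m)$. Then $t^2(y)\leftrightarrow y^{i'}$, using~\eqref{eq:g3} when $i=m$. So~\eqref{eq:G} gives $h_{i'}$ and hence $h_i$. By~\eqref{eq:G} again, the second hypothesis holds.

Therefore $\theta$ yields $G(q)$. Since $q=y^0$, we conclude $h_0$ by~\eqref{eq:G}.
\end{proof}

\section{Existence and Failure of Pitts Interpretations}

We now return to the calculi $\QL$. Say that \emph{every $L$-modality in $\KK$ is a nucleus} if every section of $\Omega^\Omega$ that forces $\Mod_L(X)$ belongs to $\Omega_1$.

\begin{theorem}\label{thm:positive}
Let $L$ be a finitely axiomatised extension of $\IELm$. If every $L$-modality in $\KK$ is a nucleus, and in particular if $\PLL\subseteq L$, then $\QL$ has a computable Pitts interpretation.
\end{theorem}

\begin{proof}
Regard the modality variables as variables of sort $1$. Translate $\forall X\varphi$ as $\forall X(\Mod_L(X)\to\varphi)$ and $\exists X\varphi$ as $\exists X(\Mod_L(X)\land\varphi)$. By the hypothesis, this translation into $\Linf$ preserves the meaning in $\KK$ of every formula without free modality variables. Now apply Theorem~\ref{thm:elimination}. The conditions of Definition~\ref{def:pitts} hold because $\QL$ is sound for $\KK$ and the propositional formulas valid in $\KK$ are the theorems of $\IPC$.
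\end{proof}

\begin{theorem}\label{thm:negative}
Let $L$ be a finitely axiomatised extension of $\IELm$ contained in $E_1$, $E_2$ or $E_3$. There is no propositional formula $\chi$ such that, for all propositional $\alpha$ and $\beta$,
\[
\alpha\vdash_{\QL}\theta\ \Longrightarrow\ \vdash_{\IPC}\alpha\to\chi,
\qquad
\theta\vdash_{\QL}\beta\ \Longrightarrow\ \vdash_{\IPC}\chi\to\beta.
\]
Consequently, $\QL$ has no Pitts interpretation.
\end{theorem}

\begin{proof}
Suppose $\chi$ is such a formula. By Lemma~\ref{lem:odd}, it is true at the root of $M_n$ for every odd $n$. For even $n$, apply Lemma~\ref{lem:even} to the set of variables of $\chi$. Then $\chi$ fails at the root of $M'$, and hence at the root of $M_n$. This contradicts Lemma~\ref{lem:ladder}(2). A Pitts interpretation would provide such a formula, namely $\chi=\theta^*$.
\end{proof}

\begin{corollary}\label{cor:threshold}
The calculus $\QL$ has no Pitts interpretation when $L$ is $\iSL$ or a finitely axiomatised logic with $\IELm\subseteq L\subseteq\IEL$. If $L$ is obtained from $\IELm$ or from $\IEL$ by adding $\Box^{n+1}p\to\Box^np$, where $n\geq1$, then $\QL$ has a Pitts interpretation if and only if $n=1$.
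\end{corollary}

\begin{proof}
In $E_1$, the assumption $\Box p\to p$ gives $\Box\Box p\to\Box p$, while $\Box\Box\bot$ gives $\Box\Box p$. So $\iSL\subseteq E_1$. The logic $E_2$ contains $\IEL$ and proves $\Box^np\leftrightarrow\neg\neg p$ for all $n\geq2$. Apply Theorems~\ref{thm:positive} and~\ref{thm:negative}.
\end{proof}

A \emph{positive implication} is a formula $\alpha\to\beta$, where $\alpha$ and $\beta$ are built from variables, $\bot$ and $\top$ by $\land$, $\lor$ and $\Box$. For axioms of this form, Theorems~\ref{thm:positive} and~\ref{thm:negative} cover all cases.

\begin{theorem}[Classification]\label{thm:classification}
Let $L$ be axiomatised over $\IELm$ by finitely many positive implications. The following are equivalent:
\begin{enumerate}
\item $\QL$ has a Pitts interpretation;
\item $L$ is contained in none of $E_1,E_2,E_3$;
\item every $L$-modality in $\KK$ is a nucleus.
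\end{enumerate}
It is decidable from the axioms whether these conditions hold.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:positive} and~\ref{thm:negative} give $(3)\Rightarrow(1)\Rightarrow(2)$. Suppose that (3) fails. We show that (2) fails.

\smallskip\noindent
\textbf{Step 1: three cases.}
Let $(\Box_f)_f$ be a section over $N$ that forces $\Mod_L$ and is not a nucleus. For each $f\colon M\to N$, the operation $\Box_f$ validates $L$ and determines a relation $R$ on $M$. In this proof, \emph{successor} means $R$-successor. For a map $g$ over $N$, condition~\eqref{eq:natural} says that the upsets $g(R[x])$ and $R[g(x)]$ are contained in the same upsets. Hence
\begin{equation}\label{eq:bounded}
g(R[x])=R[g(x)].
\end{equation}

Call a point \emph{live} if it has a successor, and \emph{dead} otherwise. Fix $M$ over $N$ with a point $u$ such that $R[R[u]]\neq R[u]$. If $M$ has a live point all of whose successors are dead, take $u$ to be such a point; this is \emph{Case~1}. Otherwise every live point of $M$ has a live successor, and by~\eqref{eq:bounded} the same holds in every poset over $M$.

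Replace $M$ by $\up u$, and put $U=R[u]$ and $W=R[U]$. These are upsets with $W\subsetneq U$, and so $u\notin U$. Choose $v$ minimal in $U\setminus W$. Then $v$ is minimal in $U$. In Case~1, $v$ is dead. Outside Case~1, we speak of \emph{Case~2} if $v$ is live and of \emph{Case~3} if $v$ is dead. We show that $L\subseteq E_k$ in Case~$k$.

\smallskip\noindent
\textbf{Step 2: a countermodel for $E_k$.}
Suppose that one of the positive axioms $\alpha\to\beta$ of $L$ is not a theorem of $E_k$. Consider the usual canonical model of $E_k$. Its points are the prime theories, ordered by inclusion, and $xRy$ means $\{\psi:\Box\psi\in x\}\subseteq y$. Some point $\rho$ forces $\alpha$ and refutes $\beta$. Call a point \emph{final} if it is maximal and live, so that it is its own only successor. A prime theory containing all formulas $\psi\lor\neg\psi$ is maximal. The axioms therefore give the following.
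\begin{itemize}
\item For $E_1$, all successors of $\rho$ are dead.
\item For $E_2$, all points are live, and all points of $R[R[\rho]]$ are final.
\item For $E_3$, every successor of $\rho$ is dead or final. If $\rho$ is live, it has a final successor.
\end{itemize}

Below, \emph{subformula} means subformula of $\alpha$ or $\beta$, and $\val(x)$ is the set of variables true at $x$. If $\rho$ is dead, then $k\neq2$ and $v$ is dead. The constant valuation $\val(\rho)$ then refutes $\alpha\to\beta$ at $v$, which is impossible. So $\rho$ is live.

Choose successors $y_1,\dots,y_r$ of $\rho$, with $r\geq1$, such that for each subformula $\Box\psi$ false at $\rho$ some $y_i$ refutes $\psi$. In Case~3, include a final point among them. For each live $y_i$, choose in the same way a nonempty finite set $Z_i$ of its successors. All points of $Z_i$ are final.

\smallskip\noindent
\textbf{Step 3: transferring the countermodel.}
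An upset that omits the root can be \emph{split}: replace it by finitely many disjoint copies, and put each remaining point below all copies of the points it was below. The projection is a surjective p-morphism, and the permutations of the copies are automorphisms over $N$. By~\eqref{eq:bounded}, the successors of a remaining point are therefore all the copies of its former successors.

Split $U$ into copies $U_1,\dots,U_r$. For each live $y_i$, split the copy of $W$ inside $U_i$ into copies $W_{i,z}$, one for each $z\in Z_i$. We keep the name $U_i$ for the resulting upset, and write $v_i$ for its copy of $v$. The successors of the root are exactly the points of the sets $U_i$. Define a valuation as follows.
\begin{itemize}
\item Outside the sets $U_i$, use $\val(\rho)$.
\item If $y_i$ is dead, use $\val(y_i)$ at $v_i$, and make all variables true on the rest of $U_i$.
\item If $y_i$ is live, use $\val(z)$ on $W_{i,z}$, and $\val(y_i)$ on the rest of $U_i$.
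\end{itemize}
This valuation is persistent, since $\rho\subseteq y_i\subseteq z$ and $v$ is minimal in $U$.

At a final point $z$, the formulas $\Box\psi$ and $\psi$ are equivalent. Induction on positive formulas thus gives two facts about any upset $Y$ of the new model.
\begin{enumerate}[label=(\alph*)]
\item If all variables in $\val(z)$ are true throughout $Y$, then so is every positive formula true at $z$.
\item In Cases~2 and~3, if the valuation is constantly $\val(z)$ on $Y$, then every positive formula false at $z$ is false at all live points of $Y$.
\end{enumerate}
We claim that each point of $U_i$ forces all subformulas true at some $y_j$, and that some point of $U_i$ refutes all subformulas false at $y_i$.

Suppose that $y_i$ is dead. Then $k\neq2$, so $v_i$ is dead and agrees with $y_i$ on all positive formulas. In Case~1, the other points of $U_i$ are dead and make all variables true, so they force all subformulas true at $y_i$. In Case~3, by (a), they force all subformulas true at a final $y_j$.

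Suppose that $y_i$ is live. By persistence and (a), the subformulas true at $y_i$ hold on every $W_{i,z}$. By induction, they also hold on the rest of $U_i$. Indeed, if $y_i$ forces $\Box\psi$, then $\psi$ holds on all the sets $W_{i,z}$ by (a), and these contain all successors of points of $U_i$. In Case~2, the point $v_i$ has a live successor in each $W_{i,z}$. By (b) and induction, it refutes all subformulas false at $y_i$. In Case~3, $y_i$ is final and the valuation is constant on $U_i$. Since $u$ has a live successor, $U_i$ contains a live point, and (b) applies to it.

By the claim and one more induction, the root agrees with $\rho$ on all subformulas. It therefore refutes $\alpha\to\beta$, although its frame validates $L$. This contradiction proves $L\subseteq E_k$.

\smallskip\noindent
\textbf{Step 4: decidability.}
Suppose that a positive implication is not a theorem of $E_k$, and select points of the canonical model as in Step~2. If $\rho$ is dead, select only $\rho$. Arrange copies of the selected points as a tree with root $\rho$, with the $y_i$ above it, and with the points of $Z_i$ above each live non-final $y_i$. Let $R$ be the strict order together with loops at the leaves that come from final points. This finite frame validates $E_k$, and its root agrees with $\rho$ on all subformulas. Hence both the provable and the unprovable positive implications of $E_k$ are recursively enumerable, and (2) is decidable.
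\end{proof}

\section{Conclusion and Future Work}

For formulas whose free variables are propositional, Pitts' interpretation extends to quantifiers over nuclei at every finite order. It does not extend to quantifiers over the modalities of $\IELm$ or $\IEL$, even if they are required to satisfy $\Box^3p\to\Box^2p$. The order of a quantifier alone therefore does not decide whether it can be interpreted in $\IPC$. In the topos $\KK$, a nucleus carries a bounded amount of information at each point, and a finite automaton can keep track of it. An epistemic modality can store a sequence of propositions of any finite length.

Theorem~\ref{thm:classification} is restricted to positive implications. We do not know whether the existence of a Pitts interpretation is decidable for arbitrary finitely axiomatised extensions of $\IELm$, or whether finitely many logics account for all failures. It would also be interesting to axiomatise the decidable $\Linf$-theory of $\KK$, and to obtain the interpretation of quantifiers over nuclei from a terminating sequent calculus, as Pitts did for quantifiers over propositions.

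\end{document}
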